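# The Cost of Standardizing the Domain of Sparse Functional Data: The Case of Unknown Covariate-Dependent Borders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liebl (2019a) tests for differences in mean electricity prices using $n$ daily price curves, each observed at $m$ points of an interval whose borders depend on temperature. His theory maps these intervals to $[0,1]$ and gives the pointwise rate $(nm)^{-1/3}$ for a twice differentiable mean when $m=o(n^{1/5})$. The borders, however, are unknown. We consider $m\ge3$ conditionally independent design points with an unknown positive Lipschitz density, and prove that this rate is attainable uniformly over $s$-Hölder borders if and only if $s\ge1/5$. For uniformly distributed design points and known $s\in[0,1]$, we determine the minimax rate of pointwise estimation and two-sample testing up to constants, for all $m\ge3$. Three new rates appear below the threshold. The lower bound uses borders that are random at many scales, and a third-order U-statistic attains it.

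**Keywords:** functional data analysis, generated regressors, minimax lower bound, sparse functional data, support boundary, two-sample test.

## 1. Introduction

The range of electricity demand on a given day moves with the air temperature. Daily price curves, which express the spot price as a function of demand, therefore live on different intervals. In his study of Germany's nuclear phaseout, Liebl (2019a) takes the interval of day $i$ to be $[a(Z_i),b(Z_i)]$, where $Z_i$ is the temperature. He rescales it to $[0,1]$, regards this step as costing no generality, and suggests the frontier estimator of Martins-Filho and Yao (2007) for the unobserved borders $a$ and $b$. His limit theory treats the rescaled demand values as observed.

With the rescaling made explicit, the model is
$$
\begin{aligned}
Y_{ij}&=\mu(T_{ij},Z_i)+X_i^c(T_{ij},Z_i)+\epsilon_{ij},\\
U_{ij}&=a(Z_i)+\{b(Z_i)-a(Z_i)\}\,T_{ij},
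\end{aligned}
\qquad i\le n,\ j\le m. \tag{1.1}
$$
Here $X_i^c$ is a centered random function and $\epsilon_{ij}$ is noise. We observe the price $Y_{ij}$, the demand $U_{ij}$ and the covariate $Z_i$, but not the standardized demand $T_{ij}\in[0,1]$. The aim is to estimate $\mu(t_0,z_0)$ at an interior point and, given two samples $A$ and $B$, to test
$$
H_0:\ \mu_A(t_0,z_0)=\mu_B(t_0,z_0)\qquad\text{against}\qquad H_1:\ \mu_A(t_0,z_0)>\mu_B(t_0,z_0).
$$
For known borders and twice differentiable $\mu$, local linear smoothing has the rate $(nm)^{-1/3}$ if $m=o(n^{1/5})$, and the rate $n^{-2/5}$ if $m/n^{1/5}\to\infty$ (Liebl, 2019a,b).

We ask how far these results extend to the data that are actually observed. Suppose that $a$ and $b$ are Hölder continuous of order $s$. For bounded $m$, the usual frontier estimation rate is $n^{-s/(1+s)}$. Adding this to the smoothing error suggests the condition $s\ge1/2$.

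For $m\ge3$ conditionally independent design points with a positive Lipschitz density, we show that the exact condition is $s\ge1/5$, throughout the range $m=o(n^{1/5})$. Below this threshold, no estimator and no test reaches the rate $(nm)^{-1/3}$. For the uniform design we find the rates that replace it, with no logarithmic gap. For example, three points per curve give the rate $n^{-1/5}$ even if the borders have no smoothness at all.

Several lines of work are related to ours. Jiang and Wang (2010) introduced the local linear estimator for sparse covariate-adjusted functional data. Without covariates, the transition from sparse to dense sampling is studied by Cai and Yuan (2011) and Zhang and Wang (2016), and recent minimax results are due to Gupta and Sriperumbudur (2026) and Patilea and Saidi (2026). In all of these the argument of the mean function is observed. Gellar et al. (2014) consider curves on varying but known domains. Random misalignment is known to lead to deconvolution, both for shifted curves (Bigot and Gadat, 2010) and for Berkson errors (Delaigle, Hall and Qiu, 2006). Regression on estimated covariates is analyzed by Mammen, Rothe and Schienle (2012) and Wu et al. (2026). In (1.1) the first stage is a support boundary, which makes the problem nonregular.

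Closest to our upper bound are Reiß and Selk (2017) and Reiß and Wahl (2019). They estimate integral functionals of a Hölder boundary without bias, by summing a derivative over the points that fall beyond a one-sided pilot estimate. We borrow this idea and apply it to both borders inside a U-statistic, in the spirit of Robins et al. (2008). Our main contribution is the matching lower bound. It concerns a regression function evaluated at arguments that depend on the boundaries, and it requires a different prior from theirs. To our knowledge, the threshold $1/5$ and the rates below it are new.

Section 2 states the results, Section 3 constructs the estimator, and Section 4 gives examples. Section 5 discusses the limitations. The appendix lists the assumptions and contains all proofs.

## 2. Minimax two-sample inference

Fix $(t_0,z_0)\in(0,1)^2$ and $L\ge2$, and put $N=nm$. For $s\in[0,1]$ and $\Lambda\ge0$, let $\mathcal P(s,\Lambda)$ be the class of models (1.1) that satisfy Assumptions A1–A5 of the appendix. In this class:

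- The mean $\mu$ has bounded derivatives up to order two.
- The sequences $Z_i$ and $X_i^c$ may be weakly dependent over days.
- Given the covariates, the $T_{ij}$ are independent, with an unknown $\Lambda$-Lipschitz density bounded away from zero. Thus $\Lambda=0$ means the uniform design.
- The borders are $s$-Hölder and lie within $1/4$ of $0$ and $1$, respectively. For $s=0$ no smoothness is required.

With $\bar s=\min(s,1/5)$, define
$$
\rho_1=\frac{n^{-1/5}}{m},\qquad
\rho_2=m^{-2/5}N^{-\frac{1+3\bar s}{5(1+\bar s)}},\qquad
\rho_3=N^{-\frac{\bar s(3+5\bar s)}{(1+\bar s)(1+5\bar s)}},
$$
and
$$
\rho=\max\big\{n^{-2/5},\ \min(\rho_1,\rho_2,\rho_3)\big\}. \tag{2.1}
$$
If $s\ge1/5$ or $m\ge n^{1/5}$, then $\rho=\max(n^{-2/5},N^{-1/3})$, which is the rate for known borders.

**Theorem 2.1 (Minimax rate).** *There are positive constants $c,C,n_0$, depending only on $(s,\Lambda,L,t_0,z_0)$, such that the following holds for all $n\ge n_0$ and $m\ge3$.*

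*(i) Every estimator $\tilde\mu$ satisfies*
$$
\sup_{\mathcal P(s,\Lambda)}\mathbb E\{\tilde\mu-\mu(t_0,z_0)\}^2\ge c\rho^2 .
$$

*(ii) If $\Lambda=0$, or $s\ge1/5$, or $m\ge n^{1/5}$, then the estimator $\hat\mu$ of Section 3, which uses $s$ and $L$, satisfies*
$$
\sup_{\mathcal P(s,\Lambda)}\mathbb E\{\hat\mu-\mu(t_0,z_0)\}^2\le C\rho^2 .
$$

The lower bound already holds when $Z_i$ and $T_{ij}$ are independent and uniform, and the curve effects and errors have a known Gaussian law.

The rate is best understood through three scales. For $s\le1/5$ and $m\le n^{1/5}$, define $\delta$, $M$ and $h$ by
$$
\delta=\min\Big(\frac1m,\ N^{-\frac{s}{1+s}}\Big),\qquad
M=\max(m,\ Nh^{1/s}),\qquad
h^4=\frac1{Nh^2}\Big(\frac{\delta}{Mh^2}\Big)^2, \tag{2.2}
$$
with $M=m$ if $s=0$. Lemma A.1 shows that $\rho=h^2$.

Here $h$ is the bandwidth and $\delta$ is the precision with which the borders of an observed day can be located. The quantity $M$ is the order of the number of observations whose borders are guaranteed to agree with that day's up to $O(h)$. The last equation in (2.2) balances squared bias and variance. The factor $(Nh^2)^{-1}$ is the order of the variance term $V^{\mathrm I}_\mu$ of Liebl (2019a), and each unknown border multiplies it by $\delta/(Mh^2)\ge1$.

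**Corollary 2.1 (Threshold).** *Let $\Lambda\ge0$, $m\ge3$ and $m/n^{1/5}\to0$. The minimax root mean squared error over $\mathcal P(s,\Lambda)$ is $O((nm)^{-1/3})$ if and only if $s\ge1/5$.*

**Corollary 2.2 (Two-sample test).** *Consider two independent samples with the same $n\ge n_0$ and $m\ge3$, each from a model in $\mathcal P(s,\Lambda)$ with its own borders. Let $0<\alpha<1/2$.*

*(i) For every $\eta>0$ there is $\tau>0$, independent of $n$ and $m$, such that every level-$\alpha$ test of $H_0$ has power at most $\alpha+\eta$ at some alternative with $(\mu_A-\mu_B)(t_0,z_0)=\tau\rho$.*

*(ii) Under the condition of Theorem 2.1(ii), the test that rejects when $\hat\mu_A-\hat\mu_B>2\rho\sqrt{C/\alpha}$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $(\mu_A-\mu_B)(t_0,z_0)\ge4\rho\sqrt{C/\alpha}$.*

**Remark.** As in Section 2 of Liebl (2019a), the smoothness of $\mu$ and the hypotheses refer to the standardized scale. If one instead assumes a smooth mean on the original demand scale and tests there, at an interior point, no standardization is needed. Our results do not contradict his theorem, which takes the standardized values as given.

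## 3. Construction of the estimator

If $m\ge n^{1/5}$, keep $\lfloor n^{1/5}\rfloor$ points per day and set $s=0$. Otherwise replace $s$ by $\bar s$. The Hölder classes are nested, and these reductions change $\rho$ by at most a constant factor. We may therefore use the scales (2.2). We speak of *Case A* if $\delta=1/m$, and of *Case B* if $\delta<1/m$.

**Groups and pilot borders.** Let $I_-=[z_0-2h,z_0-h]$ and $I_+=[z_0+h,z_0+2h]$. For each window, take the first $\lfloor nh/(2L)\rfloor$ days whose covariate lies in it. If there are too few, set $\hat\mu=0$. Within each window we form disjoint groups $G$ of observations, each with a set of pilot points.

*Case A.* On each day, the first $\lfloor(m-3)/2\rfloor$ observations are pilot points and the others form a group. Put $r_G=0$.

*Case B.* Put $k_1=\lceil1/(m\delta)\rceil$ and $k_2=\lceil M/m\rceil$.

1. Sort the days by covariate and cut them into consecutive runs of $2k_1$ days. Keep the half of the runs with the smallest covariate range.
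2. In each retained run, use the first $k_1$ days as pilot days. Cut the others into consecutive runs of $k_2$ days, and again keep the half with the smallest range.
3. The observations of each retained short run form a group. Its pilot points are the observations on the pilot days of its long run. Put $r_G=L\cdot(\text{range of the long run})^s$.

Incomplete runs are discarded and halves are rounded up. In both cases define
$$
\hat a_G=\min\{\tfrac14,\ \min_{\text{pilot}}U+r_G\},\qquad
\hat b_G=\max\{\tfrac34,\ \max_{\text{pilot}}U-r_G\},
$$
with the values $1/4$ and $3/4$ if there are no pilot points.

**The U-statistic.** Fix a symmetric $C^2$ probability density $\kappa$ supported in $[-1,1]$, and put $\kappa_h=\kappa(\cdot/h)/h$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let
$$
H_G(u,x,y)=-\frac{\partial^2}{\partial x\,\partial y}
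\Big[\chi\Big(\frac{x-\hat a_G}h\Big)\chi\Big(\frac{\hat b_G-y}h\Big)\,
\kappa_h\big(u-(1-t_0)x-t_0y\big)\Big].
$$
Integrating $x$ and $y$ over a day's domain $[a,b]$ gives $\kappa_h(u-(1-t_0)a-t_0b)$. This is the kernel weight one would use if the borders were known.

From now on $p,q,r$ index single observations. For a response $V=(V_p)$, let $S_G(V)$ be the average of
$$
H_G(U_p,U_q,U_r)\,V_p
$$
over all ordered triples of distinct $p,q,r\in G$. Let $S^\pm(V)$ be the average of $S_G(V)$ over the groups of $I_\pm$. With $\zeta_p=(Z_p-z_0)/h$, define
$$
\hat\mu=\frac{S^-(Y)S^+(\zeta)-S^+(Y)S^-(\zeta)}{S^-(1)S^+(\zeta)-S^+(1)S^-(\zeta)}. \tag{3.1}
$$
We truncate $\hat\mu$ to $[-L,L]$, and set it to zero if the denominator vanishes.

## 4. Examples

In this section the design is uniform, so that (2.1) is the minimax rate.

### 4.1. Day-specific borders

For $s=0$ and distinct covariate values, each day has two free border parameters. The rate is
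$$
\rho=\max\big(n^{-1/5}/m,\ n^{-2/5}\big).
$$
Thus the sampling frequency $m\asymp n^{1/5}$ has a second role. Besides separating sparse from dense data, it is the frequency at which knowing the borders stops improving the rate.

The common practice of rescaling each curve by its smallest and largest design point does not achieve this. Given that an inner point has rescaled value $t$, its true standardized position has mean
$$
\frac{1-t}{m+1}+\frac{tm}{m+1}=t+\frac{1-2t}{m+1}.
$$
For $\mu(t,z)=t$ and $t_0\ne1/2$, regression on the rescaled values therefore has a bias of order $1/m$, however large $n$ is.

### 4.2. Rough borders

For $s<1/5$, write $m=N^\theta$ and put
$$
\theta_s=\frac{10s^2+7s-1}{2(1+s)(1+5s)}.
$$
Comparing the terms of (2.1) gives the following regimes.

| Sampling frequency | Rate | Source of the pilot borders | Source of the triples |
|---|---|---|---|
| $\theta<\theta_s$ | $\rho_3$ | several days | several days |
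| $\theta_s\le\theta<s/(1+s)$ | $\rho_2$ | several days | one day |
| $s/(1+s)\le\theta<1/6$ | $\rho_1$ | one day | one day |
| $\theta\ge1/6$ | $n^{-2/5}$ | one day | one day |

For bounded $m$ the rate is $n^{-\gamma(s)}$, where, with $s_0=(\sqrt{89}-7)/20\approx0.122$,
$$
\gamma(s)=\begin{cases}
\dfrac{1+3s}{5(1+s)},&0\le s\le s_0,\\[2mm]
\dfrac{s(3+5s)}{(1+s)(1+5s)},&s_0\le s\le1/5,\\[2mm]
1/3,&1/5\le s\le1.
\end{cases}
$$

## 5. Discussion

Under our assumptions, the sparse rate of Liebl (2019a) survives unknown borders exactly down to smoothness $1/5$. At that threshold the pilot error is as large as the bandwidth, and the U-statistic removes its effect. Below the threshold the loss is unavoidable, and for the uniform design (2.1) gives its exact order.

Some questions remain open. For an unknown nonuniform design with $s<1/5$ and $m<n^{1/5}$, we prove only the lower bound. The estimator uses $s$ and $L$, and the test is conservative; we prove neither adaptivity nor a limit distribution. The upper bound also requires conditionally independent design points within a day, which is an idealization for hourly demand. We have not reanalyzed the electricity data and draw no conclusion about the empirical price effect.

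## Appendix

Write $\mathbf Z$ and $\mathbf U$ for the vectors of all covariates and all demand values. The class $\mathcal P(s,\Lambda)$ is defined by the following assumptions.

**A1 (Covariate).** The $Z_i$ lie in $[0,1]$. For every interval $I\subset[0,1]$, the count $\#\{i:Z_i\in I\}$ has mean at least $n|I|/L$ and variance at most $Ln|I|$.

**A2 (Design).** Given $\mathbf Z$, the $T_{ij}$ are independent with densities $f(\cdot\mid Z_i)$ on $[0,1]$. These satisfy $1/L\le f\le L$ and $|f(t\mid z)-f(t'\mid z')|\le\Lambda(|t-t'|+|z-z'|)$.

**A3 (Mean).** The function $\mu$ belongs to $C^2([0,1]^2)$, and its partial derivatives of orders $0$, $1$ and $2$ are bounded by $L$.

**A4 (Moments and dependence).** The collections $(X_i^c)$, $(\epsilon_{ij})$ and $(T_{ij},Z_i)$ are mutually independent. The $X_i^c$ are centered and jointly measurable, with $|\mathbb E X_i^c(t,z)X_{i'}^c(t',z')|\le\gamma_{|i-i'|}$ for constants satisfying $\sum_{l\ge0}\gamma_l\le L$. The errors are iid, with mean zero and variance at most $L$.

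**A5 (Borders).** The functions $a,b$ are measurable, with $|a|\le1/4$ and $|b-1|\le1/4$. For $z\ne z'$, both $|a(z)-a(z')|$ and $|b(z)-b(z')|$ are at most $L|z-z'|^s$.

## A. Proofs

Throughout, $n$ is sufficiently large. Generic constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(s,\Lambda,L,t_0,z_0)$. We write $a_p=a(Z_p)$, $b_p=b(Z_p)$ and $w_p=b_p-a_p\in[1/2,3/2]$.

### A.1. The scales

**Lemma A.1.** *Let $s\le1/5$ and $m\le n^{1/5}$. Then (2.2) has a unique solution $h>0$, and*
$$
n^{-1/5}\le N^{-1/6}\le h\le\delta,\qquad M\delta\le1,\qquad \delta^4\le Nh^{10}\le1,\qquad h^2=\rho.
$$
*In Case A we have $M=m$.*

*Proof.* Let $M(x)=\max(m,Nx^{1/s})$, or $M(x)=m$ if $s=0$. Equation (2.2) says that the continuous, strictly increasing function $\varphi(x)=NM(x)^2x^{10}/\delta^2$ equals one at $h$.

The assumptions give $\delta\ge N^{-1/6}$, and the definition of $\delta$ gives $\delta M(\delta)=1$. Hence $\varphi(\delta)=N\delta^6\ge1$. It follows that $h\le\delta$ and $M\delta\le1$, which forces $M=m$ in Case A. Next, $Nh^{10}=\delta^2/M^2\in[\delta^4,1]$, and therefore $h\ge N^{-1/6}\ge n^{-1/5}$.

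On $(0,\delta]$, the function $\varphi$ is the maximum of
$$
Nm^4x^{10},\qquad N^{1+\frac{2s}{1+s}}m^2x^{10},\qquad N^{3+\frac{2s}{1+s}}x^{10+2/s},
$$
with the last term absent if $s=0$. Indeed, the fourth possible product, $N^3m^2x^{10+2/s}$, is at most the second because $Nx^{1/s}\le N^{s/(1+s)}$. The three terms equal one at $x^2=\rho_1,\rho_2,\rho_3$, respectively, and $\rho_3=1$ if $s=0$. Thus $h^2=\min(\rho_1,\rho_2,\rho_3)=\rho$. ∎

### A.2. The upper bound

We work after the reductions of Section 3. By A1 and Chebyshev's inequality, the probability that a window contains too few days is $O(1/(nh))=O(h^4)$. In the next two lemmas we fix $\mathbf Z$ outside this event. Let $\mathcal F$ be generated by $\mathbf Z$ and the pilot demand values. Put $k_2=1$ in Case A, and define
$$
\Delta_G=h+\max_{p\in G}(\hat a_G-a_p)+\max_{p\in G}(b_p-\hat b_G).
$$

**Lemma A.2 (Groups).** *Each window has $B\asymp nh/k_2\asymp Nh/M$ groups, with $3\le|G|\asymp M$. Within a group, $a_p$, $b_p$ and $Z_p$ vary by $O(h)$. Moreover, $a_p\le\hat a_G$ and $\hat b_G\le b_p$ for all $p\in G$, and $\mathbb E(\Delta_G^4\mid\mathbf Z)\lesssim\delta^4$.*

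*Proof.* By A2, the minimum of $k\ge1$ standardized design points exceeds $x$ with conditional probability at most $e^{-kx/L}$. Its fourth moment is therefore $O(k^{-4})$. The same holds for one minus their maximum. This proves the lemma in Case A. If there are no pilot points, then $m\le4$ and the moment bound is trivial.

In Case B, Lemma A.1 gives $k_2\le k_1$ and $nh/k_1\asymp Nh\delta\ge N^{2/3}$. This yields the stated numbers and sizes of the groups.

The ranges of the long runs sum to at most $h$. Hence each retained long run has range $O(k_1/n)=O(1/(N\delta))=O(\delta^{1/s})$, so that $r_G\lesssim\delta$. In the same way, each retained short run has range $O(k_2/n)$. If $k_2>1$, then $M=Nh^{1/s}$ and this range is $O(h^{1/s})$. If $k_2=1$, the range is zero. Thus the borders vary by $O(h)$ within a group.

Finally, A5 gives
$$
0\le\hat a_G-a_p\le\tfrac32\min_{\text{pilot}}T+2r_G,
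$$
and there are at least $1/\delta$ pilot points. The right border is treated symmetrically. ∎

Define the residual
$$
R_p=Y_p-\mu(t_0,z_0)-\partial_z\mu(t_0,z_0)(Z_p-z_0).
$$

**Lemma A.3 (Bias and variance).**

*(i) We have $|\mathbb E\{S_G(R)\mid\mathcal F\}|\lesssim h^2+\Lambda\Delta_G^2$. For $V\in\{1,\zeta\}$,*
$$
\mathbb E\{S_G(V)\mid\mathcal F\}=\sigma_G(V)+O(\Lambda\Delta_G),
$$
*where $\sigma_G(V)$ is $\mathbf Z$-measurable, $\sigma_G(1)\asymp1$, and $\pm\sigma_G(\zeta)\asymp1$ for groups of $I_\pm$.*

*(ii) For $V\in\{R,1,\zeta\}$, we have $\mathbb E[\operatorname{Var}\{S^\pm(V)\mid\mathcal F\}\mid\mathbf Z]\lesssim h^4$.*

*Proof of part (i).* Let $f_q$ be the conditional density of $U_q$. On $[a_q,b_q]$ it is bounded above and below and is $4\Lambda$-Lipschitz. Write $\chi^-(x)$ and $\chi^+(y)$ for the two cutoffs in $H_G$. By Lemma A.2 and A5,
$$
\chi^-(a_q)=\chi^+(b_r)=1,\qquad \chi^-(b_q)=\chi^+(a_r)=0.
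$$
For a $C^1$ function $F$, integration by parts therefore gives
$$
-\int_{a_q}^{b_q}(\chi^-F)'f_q=\int F\,d\nu_q^-,\qquad
\int_{a_r}^{b_r}(\chi^+F)'f_r=\int F\,d\nu_r^+. \tag{A.1}
$$
The signed measure $\nu_q^-$ has an atom of mass $f_q(a_q)$ at $a_q$ and density $\chi^-f_q'$ on $(a_q,b_q)$. The measure $\nu_r^+$ has an atom of mass $f_r(b_r)$ at $b_r$ and density $-\chi^+f_r'$ on $(a_r,b_r)$. Each absolutely continuous part has total variation $O(\Lambda\Delta_G)$ and lies within $\Delta_G$ of the atom. Since $\Delta_G\lesssim1$, both measures have bounded total variation.

By (A.1), the conditional mean of a summand of $S_G(V)$ is
$$
\iiint\kappa_h\big(u-(1-t_0)x-t_0y\big)\,\mathbb E(V_p\mid U_p=u,\mathbf Z)\,f_p(u)\,du\,d\nu_q^-(x)\,d\nu_r^+(y). \tag{A.2}
$$
Put $c_{qr}=(1-t_0)a_q+t_0b_r$. Then $c_{qr}-c_{pp}=O(h)$, so $[c_{qr}-h,c_{qr}+h]\subset[a_p,b_p]$.

For $V\in\{1,\zeta\}$, let $\sigma_G(V)$ be the average contribution to (A.2) of the product of the two atoms. It has the stated properties, and the remaining terms are $O(\Lambda\Delta_G)$.

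For $V=R$, Taylor's formula gives
$$
\mathbb E(R_p\mid U_p=u,\mathbf Z)=\partial_t\mu(t_0,z_0)\frac{u-c_{pp}}{w_p}+O\{(u-c_{pp})^2+h^2\}.
$$
This is $O(\Delta_G)$ on the range of integration in (A.2). The terms involving an absolutely continuous part thus contribute $O(\Lambda\Delta_G^2)$. By the symmetry of $\kappa$, the product of the atoms contributes
$$
\partial_t\mu(t_0,z_0)\,\frac{f(0\mid Z_q)f(1\mid Z_r)f(t_0\mid Z_p)}{w_qw_rw_p^2}\,(c_{qr}-c_{pp})+O(h^2).
$$
The fraction varies by $O(h)$ within $G$, so replacing it by a constant costs $O(h^2)$. The average of
$$
c_{qr}-c_{pp}=(1-t_0)(a_q-a_p)+t_0(b_r-b_p)
$$
over all ordered triples is exactly zero. This proves part (i).

*Proof of part (ii).* First condition also on $X=(X_i^c)_i$. The observations in the groups are then independent.

For a nonempty set $\Gamma\subset\{p,q,r\}$, let $g_\Gamma$ be the conditional expectation of $H_G(U_p,U_q,U_r)V_p$ given $\mathcal F$, $X$ and the observations in $\Gamma$. Put $d=|\Gamma\cap\{q,r\}|$. Integrate out the members of $\{q,r\}\setminus\Gamma$ by (A.1). This leaves a kernel $H_\Gamma$ with
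$$
|H_\Gamma|\lesssim h^{-1-d},\qquad \int|H_\Gamma|\,du\lesssim h^{-d}.
$$
It vanishes unless each of the $d$ retained points lies within $\Delta_G$ of its border, an event of probability $O(\Delta_G^d)$.

The second moment of $V_p$ given the design is bounded. If $p\in\Gamma$, we use $\int H_\Gamma^2\,du\lesssim h^{-1-2d}$. If $p\notin\Gamma$, we use Minkowski's integral inequality for the average over $X$. In both cases,
$$
\mathbb E(g_\Gamma^2\mid\mathcal F)\lesssim h^{-\mathbf 1\{p\in\Gamma\}}(\Delta_G/h^2)^d .
$$

The covariance of two summands equals the covariance of their conditional expectations given the shared observations. It is at most half the sum of the second moments of these expectations. A given triple shares exactly $\Gamma$ with $O(M^{3-|\Gamma|})$ triples. Hence
$$
\mathbb E[\operatorname{Var}\{S_G(V)\mid\mathcal F,X\}\mid\mathcal F]
\lesssim\sum_\Gamma(Mh)^{-\mathbf 1\{p\in\Gamma\}}\Big(\frac{\Delta_G}{Mh^2}\Big)^d
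\lesssim\frac{\Delta_G^2}{M^3h^5},
$$
where we used $Mh\le1$ and $\Delta_G\ge h$. The groups are conditionally independent. By Lemma A.2 and (2.2), their total contribution to the expected variance of $S^\pm(V)$ is of order at most
$$
\frac{\delta^2}{BM^3h^5}\asymp\frac{\delta^2}{NM^2h^6}=h^4.
$$

It remains to bound the variance of $\mathbb E\{S^\pm(R)\mid\mathcal F,X\}$ given $\mathcal F$; for $V\in\{1,\zeta\}$ this term is zero. By (A.1), its centered part has the form $\sum_i\int X_i^c(t,Z_i)\,d\omega_i(t)$. The sum runs over $Bk_2$ days, and each $\omega_i$ is an $\mathcal F$-measurable signed measure of total variation $O(1/(Bk_2))$. By A4 the variance is $O(1/(Bk_2))=O(1/(nh))=O(h^4)$. ∎

**Proof of Theorem 2.1(ii).** After the reductions, either $\Lambda=0$ or $\delta\lesssim h$. Indeed, $\delta=h=N^{-1/6}$ if $s=1/5$, and $\delta\asymp h\asymp n^{-1/5}$ if $s=0$ and $m=\lfloor n^{1/5}\rfloor$. Lemmas A.2 and A.3 therefore give
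$$
\mathbb E\{S^\pm(R)^2\mid\mathbf Z\}\lesssim h^4+\Lambda^2\delta^4\lesssim h^4.
$$
Now apply Chebyshev's inequality to the centered statistics, and Markov's inequality to the fourth power of the average of $\Lambda\Delta_G$. Outside an event of probability $O(h^4)$, the four quantities $S^\pm(1)$ and $\pm S^\pm(\zeta)$ lie between two positive constants. The denominator of (3.1) is then bounded below.

The ratio (3.1) is linear in $Y$, equals $1$ for the response $1$, and equals $0$ for the response $\zeta$. Outside the exceptional event it follows that
$$
|\hat\mu-\mu(t_0,z_0)|\lesssim|S^-(R)|+|S^+(R)|.
$$
On the exceptional events the error is at most $2L$. The risk is therefore $O(h^4)=O(\rho^2)$. ∎

### A.3. The lower bound

We use the submodel in which all $Z_i$ and $T_{ij}$ are independent and uniform, the errors are standard normal, and the $X_i^c$ are independent standard normal constants. It satisfies A1, A2 and A4 for every $\Lambda\ge0$. Until the end of Lemma A.5, let $s\le1/5$ and $m\le n^{1/5}$.

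**The means.** Put $\ell=\lceil1/s\rceil+1$, or $\ell=1$ if $s=0$. Choose $\Psi\in C^\infty(\mathbb R)$, supported in $[-1,1]$, such that $\psi=\Psi^{(\ell+3)}$ satisfies $\psi(0)=1$. We compare $\mu_0=0$ with
$$
\mu_1(t,z)=\tau h^2\,\psi\Big(\frac{t-t_0}h\Big)\psi\Big(\frac{z-z_0}h\Big), \tag{A.3}
$$
which satisfies A3 for small $\tau>0$.

**The borders.** Let $J=0$ in Case A and $J=\lfloor\log_2(\delta/h)\rfloor$ in Case B. For the levels $0\le j\le J$, put
$$
\delta_j=2^{-j}\delta,\qquad d_j=\frac{2^{-j/s}}{N\delta},\qquad \beta_j=2^{J-j}.
$$
If $s=0$, then $J=0$, and we read $2^{-j/s}$ and $\beta_j^{1/s}$ as $1$. In Case B we have $\delta_j=d_j^s$ and $\delta_j\asymp\beta_jh$. In Case A we have $Nd_0=m=M$. Thus, in both cases,
$$
m+Nd_j\lesssim\beta_j^{1/s}M,\qquad \delta Nd_0=1. \tag{A.4}
$$

With the tent functions $g_{jk}(z)=(1-|z/d_j-k|)_+$, $k\in\mathbb Z$, define
$$
a=c_0\sum_{j=0}^J\delta_j\sum_k\xi_{jk}\,g_{jk},\qquad
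b=1-c_0\sum_{j=0}^J\delta_j\sum_k\eta_{jk}\,g_{jk}. \tag{A.5}
$$
The coefficients take values in $[0,1]$ and are independent of each other and of all other variables. They have density $4x^3$ at level $0$, and density $\pi(v)\propto v^\ell(1-v)^\ell$ at the other levels.

Both $a$ and $1-b$ lie in $[0,\bar\delta]$, where $\bar\delta=2c_0\delta$. For $s>0$ we have $\delta_j\le d_j^s$. Splitting the sum at $d_j=|z-z'|$ and summing two geometric series gives
$$
|a(z)-a(z')|\le c_0\sum_jd_j^s\min(1,|z-z'|/d_j)\lesssim c_0|z-z'|^s,
$$
and likewise for $b$. We fix a constant $c_0\le\min(t_0,1-t_0)/10$ so small that A5 always holds.

The next lemma is the main step. It shows that the posterior average of the signal is small unless nearby observations fall close to both borders.

**Lemma A.4 (Posterior mean).** *Let $\psi_p=\psi((T_p-t_0)/h)$. Let $\mathcal G_p$ be generated by $\mathbf Z$, $\mathbf U$ and all coefficients whose tents vanish at $Z_p$. Then*
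$$
\mathbb E\big[\{\mathbb E(\psi_p\mid\mathcal G_p)\}^2\,\big|\,Z_p\big]\lesssim M^2h^5/\delta^2 .
$$

*Proof.* Since $|U_p-T_p|\le\bar\delta$, the variable $\psi_p$ vanishes outside the event
$$
D=\{|U_p-t_0|\le h+\bar\delta\}.
$$
On $D$, both $U_p-a_p$ and $b_p-U_p$ are bounded away from zero for all values of the coefficients.

*Step 1: A cover of the sample space.* Let $N_j$ be the number of observations $q$ with $|Z_q-Z_p|\le2d_j$, and put $\lambda=\delta N_0$. For $1\le j\le J$, let $E_j^-$ be the event that one of these observations, other than $p$, has $U_q\le\bar\delta$. Define $E_j^+$ in the same way with $U_q\ge1-\bar\delta$. Put $E_j=E_j^-\cap E_j^+$, and let $E_0$ be the whole space. The events
$$
E_j\setminus E_{j+1}^-,\quad E_j\setminus E_{j+1}^+\quad(0\le j<J),\qquad\text{and}\qquad E_J \tag{A.6}
$$
cover the sample space and are $\mathcal G_p$-measurable. We bound the contribution of $E_j\setminus E_{j+1}^-$, and treat the other events at the end of Step 4.

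*Step 2: The posterior.* At levels $0$ and $j+1$, choose tents $g$ and $\tilde g$ whose values at $Z_p$ are at least $1/2$. Let $\xi$ and $\eta$ be the coefficients of $g$ in $a$ and $b$, and let $v$ be the coefficient of $\tilde g$ in $a$. Let $\mathcal H\supset\mathcal G_p$ be generated by $\mathbf Z$, $\mathbf U$ and all other coefficients. By Jensen's inequality, we may replace $\mathcal G_p$ by $\mathcal H$.

Fix $\mathbf Z$ and the other coefficients. Let $Q$ be the law of $\mathbf U$ when $\xi=\eta=v=0$. Under $Q$ the $U_q$ are independent and uniform on intervals of lengths $w_q^\circ\ge w_q$. The likelihood of $(\xi,\eta,v)$ relative to $Q$ is
$$
W(\xi,\eta,v)\prod_q\mathbf 1\{a_q\le U_q\le b_q\},\qquad W=\prod_q\frac{w_q^\circ}{w_q}\ge1.
$$
At most $N_0$ factors of $W$ differ from one, and each $w_q$ is affine in $(\xi,\eta,v)$ with slopes $O(\delta)$. Therefore $\log W$ and its derivatives of any fixed order are $O(\lambda)$. It follows that $W$ and its derivatives of any fixed order are $O(e^{C\lambda})$.

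On $D\setminus E_{j+1}^-$, every constraint involving $v$ holds automatically, because the corresponding observation has $U_q>\bar\delta\ge a_q$. The constraints for $q=p$ also hold automatically. The product of indicators thus equals $\mathbf 1\{\xi\le x_*,\ \eta\le y_*\}$, where $x_*,y_*\in(0,1]$ almost surely and neither depends on $U_p$.

Substitute $\xi=x_*x$ and $\eta=y_*y$. The posterior density of $(x,y,v)$ on $[0,1]^3$ is $F/\int F$, where
$$
F(x,y,v)=16x^3y^3\,\pi(v)\,W(x_*x,y_*y,v),\qquad 1\le\int F\lesssim e^{C\lambda}.
$$
On the same event, the marginal density of $\mathbf U$ relative to $Q$ is
$$
(x_*y_*)^4\int F\lesssim(x_*y_*)^4e^{C\lambda}. \tag{A.7}
$$

*Step 3: Integration by parts.* Write $T_p=(U_p-a_p)/w_p=\Phi(x,y,v)$. Then
$$
\partial_x\Phi=-c_0\delta x_*\,g(Z_p)\frac{b_p-U_p}{w_p^2},\qquad
\partial_y\Phi=c_0\delta y_*\,g(Z_p)\frac{U_p-a_p}{w_p^2},
$$
$$
\partial_v\Phi=-c_0\delta_{j+1}\,\tilde g(Z_p)\frac{b_p-U_p}{w_p^2}.
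$$
On $D$, the functions $\delta x_*/\partial_x\Phi$, $\delta y_*/\partial_y\Phi$ and $\delta_{j+1}/\partial_v\Phi$ are therefore bounded, as are their derivatives of any fixed order.

In $\int\Psi^{(\ell+3)}((\Phi-t_0)/h)\,F$ we use, for each of the three partial derivatives $\partial$, the identity
$$
\Psi^{(k)}\Big(\frac{\Phi-t_0}h\Big)=\frac h{\partial\Phi}\;\partial\Big[\Psi^{(k-1)}\Big(\frac{\Phi-t_0}h\Big)\Big].
$$
First integrate by parts $\ell$ times in $v$. There are no boundary terms, since $\pi$ has zeros of order $\ell$ at $0$ and $1$. This produces the factor $(h/\delta_{j+1})^\ell\asymp\beta_j^{-\ell}$.

Next integrate by parts once in $x$ and once in $y$. This produces the factor $h^2/(\delta^2x_*y_*)$ and leaves two kinds of terms.

- Four terms have $(x,y)\in\{0,1\}^2$. Each vanishes unless $|\Phi(x,y,v)-t_0|\le h$ for some $v$. As $v$ varies, $a_p$ moves by at most $\delta_{j+1}$. These terms thus vanish unless $U_p$ lies in a set $\mathcal U$ of Lebesgue measure $O(\beta_jh)$, which does not depend on $U_p$.
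- Every other term retains an integral in $x$ or $y$. One more integration by parts gives an additional factor of at most $h/(\delta x_*y_*)$.

Consequently, on $D\setminus E_{j+1}^-$,
$$
|\mathbb E(\psi_p\mid\mathcal H)|\lesssim
\frac{e^{C\lambda}\beta_j^{-\ell}}{(x_*y_*)^2}\Big(\frac h\delta\Big)^2\Big(\mathbf 1\{U_p\in\mathcal U\}+\frac h\delta\Big). \tag{A.8}
$$

*Step 4: Averaging over $\mathbf U$.* Square (A.8) and multiply by (A.7). The powers of $x_*y_*$ cancel. Under $Q$, the variable $U_p$ is independent of the other demand values and has a bounded density. The event $D$ restricts it to an interval of length $O(\delta)$, and $E_j$ does not involve it. The contribution of $E_j\setminus E_{j+1}^-$ is therefore at most a constant times
$$
e^{C\lambda}\beta_j^{-2\ell}\Big(\frac h\delta\Big)^4\Big(\beta_jh+\frac{h^2}\delta\Big)Q(E_j)
\lesssim e^{C\lambda}\beta_j^{1-2\ell}\,\frac{h^5}{\delta^4}\,Q(E_j). \tag{A.9}
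$$

The same bound holds for $E_j\setminus E_{j+1}^+$, on taking $v$ to be the coefficient of $\tilde g$ in $b$. For $E_J$, leave only $\xi$ and $\eta$ unrevealed and omit the integrations in $v$. Then $|\mathcal U|\lesssim h$, and (A.9) holds with $j=J$ and $\beta_J=1$.

*Step 5: Averaging over $\mathbf Z$.* For $j\ge1$, the event $E_j$ requires two distinct observations to fall in intervals of length $\bar\delta$. Hence $Q(E_j)\lesssim(\delta N_j)^2$, uniformly in the revealed coefficients.

Write $N_j=m\sum_i\mathbf 1\{|Z_i-Z_p|\le2d_j\}$ and expand the square. In each term, bound by $e^{C\delta m}\le e^C$ the factors of $e^{C\lambda}$ that belong to the selected days or to the day of $p$. Independence of the remaining days gives
$$
\mathbb E(e^{C\lambda}N_j^2\mid Z_p)\lesssim m^2(1+nd_j)^2\{1+4d_0(e^{C\delta m}-1)\}^n\lesssim(m+Nd_j)^2,
$$
because $\delta m\le1$ and $\delta Nd_0=1$. For $j=0$ we have $Q(E_0)=1$, and the same calculation gives $\mathbb E(e^{C\lambda}\mid Z_p)\lesssim1\le\delta^2(m+Nd_0)^2$.

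By (A.4) and (A.9), the total contribution of the events (A.6) is at most a constant times
$$
\frac{M^2h^5}{\delta^2}\sum_{j=0}^J\beta_j^{\,1-2\ell+2/s}.
$$
For $s>0$ the exponent is at most $-1$, and for $s=0$ there is a single term, equal to one. The sum is thus at most $2$. ∎

Let $P_0$ and $P_1$ be the laws of the data under $\mu_0$ and $\mu_1$, both averaged over the prior (A.5). We use the inequalities $\mathrm{KL}\le\log(1+\chi^2)$ and $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ (Tsybakov, 2009, Section 2.4), together with the second-moment method for Gaussian mixtures (Ingster and Suslina, 2003).

**Lemma A.5.** *For all sufficiently small $\tau$, we have $\mathrm{KL}(P_1,P_0)\lesssim\tau^2$.*

*Proof.* Adding the independent intercepts $X_i^c$ cannot increase the divergence, so we omit them. The law of $(\mathbf Z,\mathbf U)$ is the same under both hypotheses. Given $(\mathbf Z,\mathbf U)$, the response vector is standard normal under $P_0$. Under $P_1$ it is a standard normal vector shifted by $\vartheta=(\mu_1(T_p,Z_p))_p$, where $\vartheta$ follows its posterior law. Integrating the squared likelihood ratio gives, conditionally on $\mathbf Z$,
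$$
1+\chi^2(\mathbf Z)=\mathbb E(e^{\langle\vartheta,\vartheta'\rangle}\mid\mathbf Z),
$$
where $\vartheta'$ is a conditionally independent copy of $\vartheta$ given $(\mathbf Z,\mathbf U)$.

*Step 1: Reduction to independent cells.* Divide the covariate axis into cells $I=[kd_0,(k+1)d_0)$, and sort the cells into ten classes $\mathcal C$ according to $k$ modulo $10$. Write $\vartheta_I$ and $\vartheta_{\mathcal C}$ for the corresponding subvectors. Hölder's inequality gives
$$
\log\{1+\chi^2(\mathbf Z)\}\le\frac1{10}\sum_{\mathcal C}\log\mathbb E(e^{10\langle\vartheta_{\mathcal C},\vartheta'_{\mathcal C}\rangle}\mid\mathbf Z).
$$
For copies that are conditionally independent given a $\sigma$-field $\mathcal G\supset\sigma(\mathbf Z)$, the last expectation equals
$$
\sum_{k\ge0}\frac{10^k}{k!}\,\mathbb E\big\{\|\mathbb E(\vartheta_{\mathcal C}^{\otimes k}\mid\mathcal G)\|^2\,\big|\,\mathbf Z\big\}.
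$$
By Jensen's inequality, this can only increase when $\mathcal G$ is enlarged. For the class $\mathcal C$ we may therefore take $\mathcal G$ to be generated by $\mathbf Z$, $\mathbf U$ and all coefficients whose tents vanish on every cell of $\mathcal C$. Note that $\mathcal G\subset\mathcal G_p$ whenever $Z_p$ lies in such a cell.

Every tent has a support of length at most $2d_0$. The unrevealed coefficients attached to a cell $I$ therefore affect only the days in its $2d_0$-neighborhood $I^+$. Consider the block formed by the coefficients whose tents meet $I^+$ and the variables $T_q$ with $Z_q\in I^+$. For different cells of $\mathcal C$ these blocks are disjoint, and hence independent given $\mathbf Z$. All remaining demand values are functions of revealed coefficients and their own $T_q$.

The posterior thus factorizes over the cells, and each factor depends only on its own block. The pairs $(\vartheta_I,\vartheta_I')$, $I\in\mathcal C$, are consequently independent given $\mathbf Z$. With $\Xi_I=10\langle\vartheta_I,\vartheta_I'\rangle$, we obtain
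$$
\mathrm{KL}(P_1,P_0)\le\frac1{10}\sum_I\mathbb E(e^{\Xi_I}-1)
\le\frac1{10}\sum_I\big\{\mathbb E\,\Xi_I+\mathbb E(\Xi_I^2e^{|\Xi_I|})\big\}. \tag{A.10}
$$

*Step 2: The linear term.* By Jensen's inequality, Lemma A.4 and (2.2),
$$
\sum_I\mathbb E\,\Xi_I\le10\sum_p\mathbb E\big[\{\mathbb E(\vartheta_p\mid\mathcal G_p)\}^2\big]
\lesssim\tau^2h^4\cdot Nh\cdot\frac{M^2h^5}{\delta^2}=\tau^2 .
$$

*Step 3: The remainder.* Let $\nu_I$ be the number of observations with $Z_p\in I$ and $|T_p-t_0|\le h$. For small $\tau$ we have $|\Xi_I|\le C\tau^2h^4\nu_I\le\nu_I$. Since $mh\le1$,
$$
\mathbb Ee^{3\nu_I}\le\big[1+d_0\{(1+2e^3h)^m-1\}\big]^n\le e^{CNd_0h}=e^{Ch/\delta}.
$$
Hence $\mathbb E(\nu_I^2e^{\nu_I})\le\mathbb Ee^{3\nu_I}-1\lesssim h/\delta$.

Only the cells that meet $[z_0-h,z_0+h]$ contribute. As $d_0\le h$, there are $O(h/d_0)=O(N\delta h)$ of them. The remainder in (A.10) is therefore at most a constant times
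$$
N\delta h\cdot\tau^4h^8\cdot\frac h\delta=\tau^4Nh^{10}\le\tau^4 .
$$
This proves the lemma. ∎

**Proof of Theorem 2.1(i).** For every sufficiently small $\tau$, we exhibit two mixtures $P_0,P_1$ of models in $\mathcal P(s,\Lambda)$ with $\mathrm{KL}(P_1,P_0)\lesssim\tau^2$, under which $\mu(t_0,z_0)$ equals $0$ and $\tau\rho$, respectively.

For $s\le1/5$ and $m\le n^{1/5}$, Lemmas A.1 and A.5 provide them. In the other two cases, take $a=0$, $b=1$ and $\mu_0=0$.

- If $s>1/5$ and $m\le n^{1/5}$, use (A.3) with $h=N^{-1/6}$. Omitting the intercepts gives $\mathrm{KL}\le\frac N2\int\mu_1^2\lesssim\tau^2Nh^6=\tau^2$.
- If $m>n^{1/5}$, use $\mu_1(t,z)=\tau h^2\psi((z-z_0)/h)$ with $h=n^{-1/5}$. The responses of one day have covariance matrix $\mathrm I_m+\mathbf 1\mathbf 1^\top$, so $\mathrm{KL}=\frac{nm}{2(m+1)}\int\mu_1^2\lesssim\tau^2nh^5=\tau^2$.

In all cases $\mathrm{TV}(P_0,P_1)\lesssim\tau$. Fix $\tau$ so that this distance is at most $1/2$. Every estimator then satisfies
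$$
P_0(\tilde\mu\ge\tau\rho/2)+P_1(\tilde\mu<\tau\rho/2)\ge1/2.
$$
Its risk under one of the two mixtures, and hence its maximal risk, is at least $\tau^2\rho^2/16$. ∎

**Proofs of Corollaries 2.1 and 2.2.** Let $m/n^{1/5}\to0$. If $s\ge1/5$, then $\rho=N^{-1/3}$ and Theorem 2.1(ii) applies. If $s<1/5$, then $\delta N^{1/6}\to\infty$, and Lemma A.1 gives
$$
\rho N^{1/3}\ge(\delta N^{1/6})^{4/5}\to\infty.
$$
Theorem 2.1(i) now proves Corollary 2.1.

For Corollary 2.2(i), draw sample $B$ from a fixed model with mean zero, and sample $A$ from $P_0$ or $P_1$. A level-$\alpha$ test rejects with probability at most $\alpha$ under the first mixture, and therefore at most $\alpha+O(\tau)$ under the second. The latter bound must hold for at least one realization of the borders. Taking $\tau$ small proves part (i).

For part (ii), the error of $\hat\mu_A-\hat\mu_B$ has second moment at most $4C\rho^2$, with $C$ from Theorem 2.1(ii). Markov's inequality gives both the level and the power. ∎
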